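# Bayes factors for hierarchical loglinear models at all sample sizes and all prior weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Two hierarchical loglinear models for a contingency table can be compared through their Bayes factor under the Diaconis–Ylvisaker prior with hyperparameters $(m,\alpha)$. For a fixed table and $\alpha\to0$, Letac and Massam proved that this factor is equivalent to $D\alpha^{k_1-k_2}$, where $k_j$ is the dimension of the face of the $j$th marginal polytope on which the data lie.

We give a formula for the log Bayes factor that holds for all tables and all hyperparameters simultaneously. Its error has an explicit bound depending only on the dimensions of the models. The single face is replaced by a family of faces, one at each scale, determined by the fitted counts. We also obtain exact equivalents, with their constants, when the table and the prior vary together.

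We then show that $D\alpha^{k_1-k_2}$ is correct up to a factor $e^{O(\alpha\log 2N)}$, uniformly over tables of size $N$, and that the resulting condition $\alpha\log N\to0$ cannot be weakened. Beyond this range two further exponents appear: the value of a linear program and the dimension of its optimal set. The second produces a power of $\log N$, and it vanishes identically if and only if the model is decomposable.

## 1 Introduction

Let $N$ individuals be cross-classified in a contingency table whose counts are multinomial and follow a hierarchical loglinear model of dimension $d$. This model is a natural exponential family. We write $L$ for the Laplace transform of its generating measure, $\overline C$ for its marginal polytope and $C$ for the interior of $\overline C$. The conjugate prior of Diaconis and Ylvisaker [6], studied for these models in [14], has normalizing constant

$$I(m,\alpha)=\int_{\mathbb R^d}e^{\alpha\langle\theta,m\rangle}L(\theta)^{-\alpha}\,d\theta,\qquad m\in C,\ \alpha>0 .$$

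The Bayes factor $B_{1,2}$ between two models involves four such constants.

Letac and Massam [12, Theorem 4.1 and Corollary 4.2], extending work of Steck and Jaakkola [18], proved that for a fixed table and $\alpha\to0$,

$$B_{1,2}\sim D\,\alpha^{k_1-k_2}.\tag{1}$$

Here $k_j$ is the dimension of the face of $\overline C_j$ having the data in its relative interior, and $D>0$ is an unspecified function of the table. At the other extreme, the results of Schwarz [17] and Haughton [9] cover a fixed prior and $N\to\infty$, with data away from the boundary. Neither statement is uniform over tables in which large, small and empty cells occur together.

Three lines of research bear on this gap.

- For Bayesian networks, Ueno [20] and Suzuki [19] analysed the interplay of $\alpha$, $N$ and empty cells. Their analyses use products of gamma functions, which are not available for a general hierarchical model.
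- The constant $I(m,\alpha)$ is an Euler–Mellin integral, whose meromorphic continuation is described in [15, 2]; see [5] for Bayesian applications. Arkani-Hamed, He and Lam [1] identify the residue along a facet with the integral attached to that facet. The value of $D$ for a fixed table is essentially implicit in their work.
- For a fixed prior and fixed limiting frequencies, Newton polyhedra yield expansions with $\log N$ and $\log\log N$ terms [21, 16, 13].

To our knowledge, none of these works gives an estimate for general hierarchical models that is uniform in both the table and the prior.

Our central result is such an estimate. Let $(x_i)$ be the fitted table with total $\alpha$ and margins $\alpha m$. At each scale $\tau>0$, two thresholds on the $x_i$ select a subpolytope of $\overline C$ and one of its faces. Let $\tau_l$ be the first scale at which this face has dimension at least $l$. Then, for **all** $m\in C$ and **all** $\alpha>0$,

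$$\Big|\log\big(\Gamma(\alpha)I(m,\alpha)\big)-\sum_i(x_i\log x_i-x_i)-\sum_{l=0}^d\log\tau_l\Big|\le\tfrac32(d+1)^2\log(4d+4).\tag{2}$$

By conjugacy, (2) applies to posterior constants too, and hence to every Bayes factor. We also compute the limiting constants along arbitrary sequences of tables and priors, after passing to a subsequence.

For bounded $\alpha$ we obtain more precise statements. Uniformly over all tables,

$$B_{1,2}=D\,\alpha^{k_1-k_2}\,e^{O(\alpha\log 2N)},\tag{3}$$

with $D$ explicit. If the nonzero counts are of order $N$, as eventually happens when sampling from any fixed distribution, then

$$B_{1,2}\asymp\frac{\widehat L_1}{\widehat L_2}\Big(\frac{\alpha}{\sqrt N}\Big)^{k_1-k_2}N^{-\alpha(\gamma_1-\gamma_2)}\,(1+\alpha\log N)^{\nu_1-\nu_2}.\tag{4}$$

Here $\widehat L_j$ is the supremum of the likelihood, and $\gamma_j,\nu_j$ come from a linear program attached to the face. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants. For fixed $\alpha$ these exponents are of the Newton polyhedron type just mentioned, but (4) is uniform as $\alpha\to0$.

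The paper is arranged as follows. Section 2 sets the notation. Section 3 proves (2) and the limit theorem. Section 4 applies them to Bayes factors, proves (3) and (4), and determines the range of validity of (1). Section 5 characterizes decomposable models by the absence of the logarithmic factor in (4), and gives an example in which that factor alone decides between two models.

## 2 Preliminaries

### 2.1 The notation

We use the notation of [12]. Each variable $v$ in a finite set $V$ takes values in a finite set $I_v$ containing $0$, with $|I_v|\ge2$. The set of cells is $I=\prod_vI_v$, and $S(i)=\{v:i_v\ne0\}$ is the support of the cell $i$. A hierarchical model is given by a family $\mathcal D$ of nonempty subsets of $V$ that covers $V$ and is closed under taking nonempty subsets.

Put $J=\{j\in I:S(j)\in\mathcal D\}$ and $d=|J|$. Let $f_i\in\{0,1\}^J$ have coordinate $1$ at $j$ exactly when $i$ agrees with $j$ on $S(j)$. The model is

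$$p_\theta(i)=\frac{e^{\langle\theta,f_i\rangle}}{L(\theta)},\qquad L(\theta)=\sum_{i\in I}e^{\langle\theta,f_i\rangle},\qquad\theta\in\mathbb R^J .$$

The $f_i$ are the vertices of $\overline C$, and $f_0=0$. We identify a face of $\overline C$ with the corresponding set of cells.

Set $r=d+1$, $a_i=(1,f_i)\in\mathbb R^r$ and $\mathbf e=(1,0,\dots,0)$. By [12, Section 2.2], the $a_i$ span $\mathbb R^r$, and the functions $i\mapsto\langle a_i,\beta\rangle$ are exactly the sums of functions of the $i_D$, $D\in\mathcal D$.

Let $\Delta$ be the largest absolute determinant of $r$ of the vectors $a_i$. Hadamard's inequality and the bound $d\ge\sum_v(|I_v|-1)$ give

$$1\le\Delta\le r^{r/2},\qquad r\le|I|\le2^d.\tag{5}$$

Subspaces of $\mathbb R^r$ carry their Euclidean Lebesgue measure.

### 2.2 The conjugate prior and the fitted table

Write $\tilde m=(1,m)$. The vectors $b=\alpha\tilde m$ with $\alpha>0$ and $m\in C$ are exactly the combinations $\sum_iy_ia_i$ with all $y_i>0$. For such $b$, define

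$$Z(b)=\int_{\mathbb R^r}\exp\Big(\langle b,\beta\rangle-\sum_{i\in I}e^{\langle a_i,\beta\rangle}\Big)d\beta .\tag{6}$$

Integrating out the first coordinate gives $Z(\alpha\tilde m)=\Gamma(\alpha)I(m,\alpha)$.

For a table $n=(n(i))$ of size $N\ge1$, put $t=\sum_in(i)f_i$ and $\tilde t=(N,t)$. Omitting the multinomial coefficient, the marginal likelihood is

$$M(n)=\frac{I\big(\frac{\alpha m+t}{\alpha+N},\alpha+N\big)}{I(m,\alpha)}=\frac{\Gamma(\alpha)}{\Gamma(\alpha+N)}\,\frac{Z(\tilde t+\alpha\tilde m)}{Z(\alpha\tilde m)} .\tag{7}$$

For two models with the same $\alpha$, the Bayes factor is $B_{1,2}=M_1(n)/M_2(n)$.

The exponent in (6) is strictly concave and tends to $-\infty$ at infinity. Let $\hat\beta$ be its maximizer. The *fitted table* $x_i=e^{\langle a_i,\hat\beta\rangle}$ is the unique positive table of this form satisfying $\sum_ix_ia_i=b$. Put

$$H(b)=\sum_i(x_i\log x_i-x_i),\qquad\varphi(u)=e^u-1-u,\qquad\Phi(\beta)=\sum_ix_i\varphi(\langle a_i,\beta\rangle).$$

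Translation by $\hat\beta$ yields

$$Z(b)=e^{H(b)}\int_{\mathbb R^r}e^{-\Phi(\beta)}d\beta .\tag{8}$$

## 3 The behaviour of the normalizing constant

### 3.1 The faces attached to a fitted table

Define $0<u_i^+<u_i^-$ by

$$x_i\varphi(u_i^+)=x_i\varphi(-u_i^-)=1 .$$

Both numbers are equivalent to $(2/x_i)^{1/2}$ as $x_i\to\infty$. As $x_i\to0$ they separate, with $u_i^+\sim\log(1/x_i)$ and $u_i^-\sim1/x_i$. For $\tau>0$ let

$$I_\tau^\pm=\{i:u_i^\pm\le\tau\}=\{i:x_i\ge1/\varphi(\pm\tau)\},\qquad\text{so that } I_\tau^-\subset I_\tau^+ .$$

**Definition 3.1.** Let $F_\tau$ be the smallest face of $\operatorname{conv}\{f_i:i\in I_\tau^+\}$ containing $\{f_i:i\in I_\tau^-\}$. The empty face has dimension $-1$. Put

$$\tau_l=\min\{\tau:\dim F_\tau\ge l\}\quad(0\le l\le d),\qquad\Lambda(b)=\sum_{l=0}^d\log\tau_l .$$

The face $F_\tau$ is empty for small $\tau$ and equals $\overline C$ for large $\tau$. It changes only at the values $u_i^\pm$. Computing $\Lambda$ from the fitted table therefore takes at most $2|I|$ face computations, which can be done by linear programming [8, 22].

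Give the *generator* $\pm a_i$ the *cost* $c(\pm a_i)=u_i^\pm$. Let $\mathcal K_\tau$ be the convex cone spanned by the generators of cost at most $\tau$, and put $W_\tau=\mathcal K_\tau\cap(-\mathcal K_\tau)$. These subspaces increase with $\tau$.

**Lemma 3.1.** *The space $W_\tau$ is spanned by the $a_i$ with $i\in I_\tau^+$ and $f_i\in F_\tau$. In particular, $\dim W_\tau=\dim F_\tau+1$.*

**Proof.** Choose $\beta$ such that, for $i\in I_\tau^+$, the number $\langle a_i,\beta\rangle$ is zero if $f_i\in F_\tau$ and positive otherwise. This form is nonnegative on $\mathcal K_\tau$, so it vanishes on $W_\tau$. Hence a nonnegative combination of generators of $\mathcal K_\tau$ that lies in $W_\tau$ uses only those with $f_i\in F_\tau$.

Conversely, let $i\in I_\tau^+$ with $f_i\in F_\tau$. The barycentre of $\{f_{i'}:i'\in I_\tau^-\}$ lies in the relative interior of $F_\tau$. So, with $w=\sum_{i'\in I_\tau^-}a_{i'}$, we have $w-\epsilon a_i\in\mathcal K_\tau$ for small $\epsilon>0$. Since $-w\in\mathcal K_\tau$, we get $-a_i\in\mathcal K_\tau$, and thus $a_i\in W_\tau$. $\square$

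Let $\sigma_i=\min\{\tau:a_i\in W_\tau\}$. Then $\sigma_i\le u_i^-$, and $W_\tau=\operatorname{span}\{a_i:\sigma_i\le\tau\}$.

### 3.2 The behaviour of $Z(b)$ for arbitrary $b$

**Theorem 3.1.** *For every hierarchical model and every $b=\alpha\tilde m$ with $\alpha>0$ and $m\in C$,*

$$|\log Z(b)-H(b)-\Lambda(b)|\le3r\log(2|I|\Delta)\le\tfrac32r^2\log(4r).$$

For this formula, the order of the last bound is optimal up to the factor $\log(4r)$. Indeed, take $d$ independent binary variables and let all the $x_i$ be equal and tend to infinity. Then $\det\sum_ia_ia_i^{\mathsf T}=2^{dr}4^{-d}$, and Laplace's method shows that the error tends to $\frac r2\log(\pi2^{-d})+d\log2$.

For the proof we make the standard comparison of a log-concave integral with the volume of a convex body. Here the body is

$$P=\{\beta:-u_i^-\le\langle a_i,\beta\rangle\le u_i^+\ \text{for all }i\in I\}.$$

Controlling polyhedra with fixed normals by subdeterminants is classical; see for instance [11]. The form we need is the following.

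**Lemma 3.2.** *For each cell $i$,*

$$\max_{\beta\in P}|\langle a_i,\beta\rangle|\le r\Delta\sigma_i,\qquad\max_{\beta\in P}\langle a_i,\beta\rangle-\min_{\beta\in P}\langle a_i,\beta\rangle\ge\sigma_i/\Delta .$$

**Proof.** Suppose a generator is written as a combination of linearly independent generators. Complete these to a basis using other $a_i$'s and apply Cramer's rule. The determinants are integers, so each nonzero coefficient has absolute value in $[1/\Delta,\Delta]$.

For $w=\pm a_i$, linear programming duality gives

$$\max_{\beta\in P}\langle w,\beta\rangle=\min\Big\{\sum_g\lambda_gc(g):\lambda\ge0,\ \sum_g\lambda_gg=w\Big\},\tag{9}$$

where $g$ runs over the generators. By Carathéodory's theorem, $w\in\mathcal K_{\sigma_i}$ is a nonnegative combination of linearly independent generators of cost at most $\sigma_i$. This proves the first inequality.

The minimum in (9) is attained at some $\lambda$ with linearly independent support. Choose such a $\lambda$ for $a_i$ and another for $-a_i$. One of the two uses a generator of cost at least $\sigma_i$, since otherwise $a_i\in W_\tau$ for some $\tau<\sigma_i$. So one of the two maxima is at least $\sigma_i/\Delta$, and the other is nonnegative. $\square$

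**Proof (of Theorem 3.1).** By Lemma 3.1, we can choose cells $i_0,\dots,i_d$ such that $\{a_{i_l}:\tau_l\le\tau\}$ is a basis of $W_\tau$ for every $\tau$. Then $\sigma_{i_l}=\tau_l$. The parallelotope

$$R=\{\beta:|\langle a_{i_l},\beta\rangle|\le\tau_l,\ 0\le l\le d\}$$

has volume between $2^re^{\Lambda}/\Delta$ and $2^re^{\Lambda}$. Lemma 3.2 gives $P\subset r\Delta R$.

Each $a_i$ is a combination of the $a_{i_l}$ with $\tau_l\le\sigma_i$, with coefficients at most $\Delta$ in absolute value. Hence $|\langle a_i,\beta\rangle|\le r\Delta\sigma_i$ on $R$.

We now use Minkowski's inequality for the centroid [4]. For a convex body in $\mathbb R^r$, the value of a linear form at the centroid differs from each of its two extreme values by at least $1/(r+1)$ times their difference. If $\bar\beta$ is the centroid of $P$, Lemma 3.2 shows that $\langle a_i,\bar\beta\rangle$ is at distance at least $\sigma_i/((r+1)\Delta)$ from both $-u_i^-$ and $u_i^+$. Therefore

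$$\bar\beta+\frac1{r(r+1)\Delta^2}R\ \subset\ P\ \subset\ r\Delta R .\tag{10}$$

The function $\Phi$ is convex and nonnegative, with $\Phi(0)=0$. It is at most $|I|$ on $P$, hence at most $r$ on $(r/|I|)P$. It is at least $1$ on the boundary of $P$. Writing $\|\cdot\|_P$ for the gauge of $P$, convexity gives

$$\Phi(\beta)\ge\|\beta\|_P-1.\tag{11}$$

Since $\int e^{-\|\beta\|_P}d\beta=r!\operatorname{vol}P$, it follows that

$$\Big(\frac r{e|I|}\Big)^r\operatorname{vol}P\le\int e^{-\Phi}\le e\,r!\operatorname{vol}P .$$

Combining this with (8) and (10),

$$\frac1\Delta\Big(\frac2{e|I|(r+1)\Delta^2}\Big)^r\le Z(b)\,e^{-H(b)-\Lambda(b)}\le e\,r!\,(2r\Delta)^r .$$

As $r\le|I|$, both bounds lie between $(2|I|\Delta)^{-3r}$ and $(2|I|\Delta)^{3r}$. Finally, (5) gives $2|I|\Delta\le(4r)^{r/2}$. $\square$

### 3.3 The behaviour of $Z(b)$ along a sequence

Let $b$ run through a sequence, whose index we omit. We call the sequence *regular* if there are a partition $I=A_1\cup\dots\cup A_h$ and positive sequences $\rho_1,\dots,\rho_h$ such that $\rho_q/\rho_{q+1}\to0$, $\sigma_i\asymp\rho_q$ for $i\in A_q$, and each class $A_q$ is of one of the following types.

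- **(a)** $\rho_q\to0$, and $c_i=\lim x_i\rho_q^2$ exists and is finite for $i\in A_q$.
- **(b)** $\rho_q=1$, and $c_i=\lim x_i$ exists and is finite for $i\in A_q$.
- **(c)** $\rho_q\to\infty$, and both $c_i=\lim x_i\rho_q<\infty$ and $v_i=\lim\rho_q^{-1}\log(1/x_i)\in[0,\infty]$ exist for $i\in A_q$.

Define mutually orthogonal subspaces $E_q$, of dimension $r_q$, by

$$E_1\oplus\dots\oplus E_q=\operatorname{span}\{a_i:i\in A_1\cup\dots\cup A_q\}.$$

With $i$ ranging over $A_q$, put

$$D_q=\begin{cases}\displaystyle\int_{E_q}\exp\Big(-\tfrac12\sum_ic_i\langle a_i,z\rangle^2\Big)dz&\text{in type (a),}\\[3mm]\displaystyle\int_{E_q}\exp\Big(-\sum_ic_i\varphi(\langle a_i,z\rangle)\Big)dz&\text{in type (b),}\\[3mm]\displaystyle\int_{\{z\in E_q:\ \langle a_i,z\rangle<v_i\ \forall i\}}\exp\Big(\sum_ic_i\langle a_i,z\rangle\Big)dz&\text{in type (c).}\end{cases}$$

**Theorem 3.2.** *Every sequence has a regular subsequence. Along a regular sequence, all the $D_q$ are finite and positive, and*

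$$Z(b)\sim e^{H(b)}\prod_{q=1}^hD_q\,\rho_q^{\,r_q}.$$

Type (a) gives the Gaussian constant of Laplace's method. Type (c) gives the characteristic function of a cone when all $v_i=0$, and the volume of a polytope when all $c_i=0$.

**Proof.** Pass to a subsequence along which all the $\sigma_i$ and all their ratios converge in $[0,\infty]$. Group together the cells whose $\sigma_i$ are of the same order, and take $\rho_q=1$ for the class of order one, if there is such a class. Since $\sigma_i\le u_i^-$, we have $x_i\varphi(-\sigma_i)\le1$. Also $\varphi(-s)\asymp\min(s,s^2)$ for $s>0$. So the sequences defining the $c_i$ are bounded, and a further subsequence is regular.

Now take a regular sequence. Eventually $E_1\oplus\dots\oplus E_q=W_\tau$ for $\tau=\max_{i\in A_q}\sigma_i$. Hence exactly $r_q$ of the $\tau_l$ are of order $\rho_q$, and each $a_i$ with $i\in A_q$ has a nonzero projection on $E_q$.

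In (8), substitute $\beta=\sum_q\rho_qz_q$ with $z_q\in E_q$. The Jacobian is $\prod_q\rho_q^{r_q}$. For fixed $z=(z_q)$ and $i\in A_q$,

$$\langle a_i,\beta\rangle=\rho_q(u+o(1)),\qquad\text{where } u=\langle a_i,z_q\rangle .$$

So $x_i\varphi(\langle a_i,\beta\rangle)$ tends to $c_iu^2/2$ in type (a) and to $c_i\varphi(u)$ in type (b). In type (c) it equals

$$\exp\big(\rho_q(u+o(1))-\log(1/x_i)\big)-x_i-x_i\rho_q(u+o(1)),$$

which tends to $-c_iu$ if $u<v_i$ and to $+\infty$ if $u>v_i$. The set where $u=v_i$ is null. Thus $e^{-\Phi}$ converges almost everywhere to the product of the integrands of the $D_q$, each extended by zero outside its domain.

If $\beta\in P$, Lemma 3.2 shows that the projection of $\beta$ on $E_1\oplus\dots\oplus E_q$ is $O(\rho_q)$, so that $|z_q|=O(1)$. By homogeneity, $\|\beta\|_P\ge c|z|$ for all $z$, with $c>0$ independent of the index. By (11), the integrand is at most $e^{1-c|z|}$, and dominated convergence applies. The limit $\prod_qD_q$ is finite. It is positive by Theorem 3.1, because $e^\Lambda\asymp\prod_q\rho_q^{r_q}$. $\square$

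No subsequence is needed when $b$ varies algebraically, for instance when the counts and $\alpha$ are sums of rational powers of one parameter.

**Corollary 3.1.** *Let $b(T)$ be a semialgebraic function of $T\to\infty$. Then $x_i\asymp T^{\omega_i}$ with $\omega_i$ rational. Let $\delta(s)$ be the dimension of the affine hull of $\{f_i:\omega_i\ge s\}$, and let $\kappa(s)$ be the dimension of the smallest face of $\overline C$ containing this set. Both are $-1$ if the set is empty. Then*

$$Z(b)\sim\Big(\prod_qD_q\Big)e^{H(b)}\,T^\lambda(\log T)^\nu,$$

*where the scales $\rho_q$ are taken to be powers of $T$ or $\log T$, and*

$$\lambda=\int_0^\infty\big(d-\kappa(-s)\big)ds-\frac12\int_0^\infty\big(\delta(s)+1\big)ds,\qquad\nu=\kappa(0)-\delta(0).$$

**Proof.** The fitted table is the unique positive solution of $\sum_ix_ia_i=b$ and of the equations $\prod_ix_i^{w_i}=1$, where $w$ runs over an integer basis of the linear relations among the $a_i$. By the Tarski–Seidenberg theorem, $x_i(T)$ is semialgebraic. By Puiseux expansion, it is equivalent to a positive constant times a rational power of $T$ [3].

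Each cost is therefore of the order of one of the scales $T^{-\omega_i/2}$ (for $\omega_i\ge0$), $\log T$, or $T^{-\omega_i}$ (for $\omega_i<0$). Of two distinct scales, one is negligible compared with the other. So each $\sigma_i$ is of the order of a fixed scale, and the limits in (a)–(c) exist.

By Definition 3.1:

- for $s\ge0$, exactly $\delta(s)+1$ of the $\tau_l$ are $O(T^{-s/2})$;
- exactly $\kappa(0)+1$ of them are $O(\log T)$;
- for $s>0$, exactly $\kappa(-s)+1$ of them are $O(T^s)$.

Summing the exponents in Theorem 3.2 gives $\lambda$ and $\nu$. $\square$

*Example.* Take three binary variables with no three-way interaction, so that $d=6$. Let $b=\tilde t$ for the table with $n(000)=T$ and all other counts equal to $1$. The fitted table subtracts a number $w\in(-1,1)$ from the four even cells and adds it to the four odd cells, where

$$(T-w)(1-w)^3=(1+w)^4 .$$

So $\omega_i$ is $1$ at $000$, $0$ at the odd cells, and $-1/3$ at the other three cells. The barycentre of the odd cells lies in $C$, so $\delta(0)=4$ and $\kappa(0)=6$. Hence

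$$Z(b)e^{-H(b)}\asymp T^{-1/2}(\log T)^2 .$$

The Laplace approximation gives the order $T^{-1/6}$ instead. It thus fails by an unbounded factor on tables with no empty cell.

## 4 The behaviour of the Bayes factor

### 4.1 The case of arbitrary data and hyperparameters

For a quantity $X_j(b)$ attached to model $j$, write

$$[X]=X_1(\tilde t_1+\alpha\tilde m_1)-X_1(\alpha\tilde m_1)-X_2(\tilde t_2+\alpha\tilde m_2)+X_2(\alpha\tilde m_2).$$

**Theorem 4.1.** *Consider two hierarchical models of dimensions $d_1$ and $d_2$.*

1. *For every table, every $\alpha>0$ and all $m_j\in C_j$,*
$$\big|\log B_{1,2}-[H+\Lambda]\big|\le3\sum_{j=1}^2(d_j+1)^2\log(4d_j+4).$$
2. *Every sequence of tables and hyperparameters has a subsequence along which the four arguments in $[\,\cdot\,]$ are regular. Along any such sequence,*
$$\log B_{1,2}=\Big[H+\sum_q\big(r_q\log\rho_q+\log D_q\big)\Big]+o(1).$$
3. *If the table and the hyperparameters are given by semialgebraic functions of $T\to\infty$, then $B_{1,2}$ is equivalent to a positive constant times $e^{[H]}T^{[\lambda]}(\log T)^{[\nu]}$.*

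**Proof.** By (7), $\log B_{1,2}=[\log Z]$. Apply Theorem 3.1, Theorem 3.2 and Corollary 3.1 to the four terms. $\square$

### 4.2 The case where $\alpha$ is bounded

Fix $m\in C$ and $\alpha_0>0$, and write $\tilde m=\sum_i\mu_ia_i$ with all $\mu_i>0$. In the rest of Section 4, the constants $c,K$ and those implied by $O$ and $\asymp$ may depend on the model, $m$ and $\alpha_0$. They never depend on the table or on $\alpha$.

Given a table $n$, let $n_*\ge1$ be its smallest nonzero count. Let $F$ be the face of $\overline C$ with $t/N$ in its relative interior. Put $k=\dim F$ and $E=\operatorname{span}\{a_i:i\in F\}$. Then $\dim E^\perp=d-k$, and every nonempty cell belongs to $F$. Define

$$I_F(n)=\frac1{\Gamma(N)}\int_E\exp\Big(\langle\tilde t,\phi\rangle-\sum_{i\in F}e^{\langle a_i,\phi\rangle}\Big)d\phi,$$

$$\Psi_F(s)=\int_{\{\eta\in E^\perp:\ \langle a_i,\eta\rangle\ge s\ \forall i\notin F\}}e^{-\langle\tilde m,\eta\rangle}d\eta,\qquad s\in\mathbb R .$$

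The first integral is finite because $\tilde t$ is a strictly positive combination of the $a_i$, $i\in F$.

Consider also the linear program

$$\gamma_F=\min_{\eta\in Q_F}\langle\tilde m,\eta\rangle,\qquad Q_F=\{\eta\in E^\perp:\langle a_i,\eta\rangle\ge1\ \ \forall i\notin F\},\tag{12}$$

and let $\nu_F$ be the dimension of its set of minimizers. Thus (12) minimizes the mean, under the fictive table $\mu$, of a function in the linear space of the model that vanishes on $F$ and is at least $1$ elsewhere. If $F=I$, we set $\Psi_F=1$ and $\gamma_F=\nu_F=0$.

**Theorem 4.2.** *For every table and every $0<\alpha\le\alpha_0$,*

$$I\Big(\frac{\alpha m+t}{\alpha+N},\alpha+N\Big)=\alpha^{k-d}\,I_F(n)\,\Psi_F(\alpha\log N)\,e^\varepsilon,\qquad|\varepsilon|\le K\alpha\log\frac{2N}{n_*}.$$

When the nonzero counts are of order $N$, the relative error is therefore $O(\alpha)$, however large $N$ may be.

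Let $h_C$ be the support function of $C$, and let $J_C(m)=\int e^{\langle\theta,m\rangle-h_C(\theta)}d\theta$ be its characteristic function [12, Section 3.1]. From $e^{h_C}\le L\le|I|e^{h_C}$ we get, as in [1, (2.16)],

$$|I|^{-\alpha}\le\alpha^dI(m,\alpha)/J_C(m)\le1 .$$

Theorem 4.2 thus gives

$$M(n)=\alpha^k\,I_F(n)\,\frac{\Psi_F(\alpha\log N)}{J_C(m)}\;e^{O(\alpha\log(2N/n_*))}.\tag{13}$$

**Corollary 4.1.** *Fix $\epsilon_0>0$ and let $\widehat L=\sup_\theta\prod_ip_\theta(i)^{n(i)}$. Uniformly over $0<\alpha\le\alpha_0$ and over tables with $n_*\ge\epsilon_0N$,*

$$M(n)\asymp\widehat L\,\Big(\frac\alpha{\sqrt N}\Big)^kN^{-\alpha\gamma_F}(1+\alpha\log N)^{\nu_F},$$

*with constants depending also on $\epsilon_0$. Hence (4) holds with $\gamma_j=\gamma_{F_j}$ and $\nu_j=\nu_{F_j}$.*

The proofs need three lemmas.

**Lemma 4.1.** *Let $F\ne I$. Then $\gamma_F>0$, the minimizers in (12) form a nonempty polytope, and $\Psi_F$ is finite, positive and strictly decreasing. Moreover,*

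$$\Psi_F(s+y)\ge e^{-\gamma_Fy}\,\Psi_F(s)\qquad(s\in\mathbb R,\ y\ge0),\tag{14}$$

$$\Psi_F(s)\asymp e^{-\gamma_Fs}(1+s)^{\nu_F}\qquad(s\ge0).\tag{15}$$

**Proof.** A form exposing $F$ shows that $Q_F$ has nonempty interior in $E^\perp$. On $E^\perp$ we have $\langle\tilde m,\eta\rangle=\sum_{i\notin F}\mu_i\langle a_i,\eta\rangle$, and the numbers $\langle a_i,\eta\rangle$, $i\notin F$, determine $\eta$. So $\langle\tilde m,\eta\rangle\ge c|\eta|-K|s|$ on the domain of integration of $\Psi_F(s)$. These domains are closed, convex, full-dimensional and strictly decreasing in $s$. The first assertions follow.

If $\eta^*$ is a minimizer, translation by $y\eta^*$ maps the domain for $s$ into the domain for $s+y$. This gives (14).

Let $Q^y=\{\eta\in Q_F:\langle\tilde m,\eta\rangle\le\gamma_F+y\}$. For $0<y\le1$, this polytope contains $(1-y)Q^0+yQ^1$, and $Q^1$ has nonempty interior. Conversely, write a point of $Q^y$ as a convex combination of the vertices of $Q^1$. The vertices outside $Q^0$ have total weight $O(y)$, so the point is within distance $O(y)$ of $Q^0$. Hence $\operatorname{vol}Q^y\asymp y^{d-k-\nu_F}$ for $0<y\le1$. For $y\ge1$ we have $\operatorname{vol}Q^y=O(y^{d-k})$.

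For $s\ge1$, scaling and Fubini's theorem now give

$$\Psi_F(s)=s^{d-k}e^{-\gamma_Fs}\int_0^\infty se^{-sy}\operatorname{vol}(Q^y)\,dy\asymp e^{-\gamma_Fs}s^{\nu_F}.$$

For $0\le s\le1$, (15) follows from monotonicity. $\square$

**Lemma 4.2.** *For $\phi\in E$, let*

$$G(\phi)=\int_{E^\perp}\exp\Big(\alpha\langle\tilde m,\phi-\eta\rangle-N\sum_{i\notin F}e^{\langle a_i,\phi-\eta\rangle}\Big)d\eta .$$

*Then $G(\phi)=\alpha^{k-d}\,\Psi_F(\alpha\log N)\,e^{O(\alpha(1+|\phi|))}$ for $0<\alpha\le\alpha_0$.*

**Proof.** If $F=I$, then $G(\phi)=e^{\alpha\langle\tilde m,\phi\rangle}$ and the claim is clear. Otherwise, let $\xi_i$, $i\notin F$, be logarithms of independent standard exponential variables, so that $\Pr(\xi_i\ge u)=\exp(-e^u)$. Then

$$\exp\Big(-N\sum_{i\notin F}e^{\langle a_i,\phi-\eta\rangle}\Big)=\Pr\big(\langle a_i,\eta\rangle\ge\log N+\langle a_i,\phi\rangle-\xi_i\ \ \forall i\notin F\big).$$

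Put $Y_\pm=\sqrt r\,|\phi|+\max(0,\max_i(\pm\xi_i))$. All the thresholds on the right lie between $\log N-Y_+$ and $\log N+Y_-$. Fubini's theorem, the substitution $\eta\mapsto\eta/\alpha$ and (14) give

$$\mathbb E\,e^{-\alpha\gamma_FY_-}\le\frac{\alpha^{d-k}e^{-\alpha\langle\tilde m,\phi\rangle}G(\phi)}{\Psi_F(\alpha\log N)}\le\mathbb E\,e^{\alpha\gamma_FY_+}.$$

By Jensen's inequality, the left side is at least $e^{-\alpha\gamma_F\mathbb EY_-}$ and the right side is at most $(\mathbb E\,e^{\alpha_0\gamma_FY_+})^{\alpha/\alpha_0}$. The claim follows, because $\xi_i$ is integrable and $\mathbb E\,e^{s\xi_i}=\Gamma(1+s)<\infty$ for all $s>0$. $\square$

Put $\ell=\log(2N/n_*)\ge\log2$, and define on $E$

$$U(\phi)=\sum_{i\in F}e^{\langle a_i,\phi\rangle}-\langle\tilde t/N,\phi\rangle .$$

This convex function tends to $+\infty$ at infinity.

**Lemma 4.3.** *For all $\phi\in E$,*

$$|\phi|\le K\ell+K\frac N{n_*}\big(U(\phi)-\min U\big).$$

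**Proof.** Let $\epsilon=n_*/N\le1$. We first show that

$$|\nabla U(\phi)|>c\epsilon\quad\text{whenever }|\phi|>K\ell .\tag{16}$$

Let $\mathbf e_F$ be the projection of $\mathbf e$ on $E$, so that $\langle a_i,\mathbf e_F\rangle=1$ for $i\in F$. If $\langle a_i,\phi\rangle\ge1$ for some $i\in F$, then $\langle\nabla U(\phi),\mathbf e_F\rangle\ge e-1$, and the bound holds.

Otherwise $\mathbf e_F-\phi$ lies in the pointed polyhedral cone $\{\zeta\in E:\langle a_i,\zeta\rangle\ge0\ \forall i\in F\}$. Write it as a nonnegative combination of the unit vectors on the finitely many extreme rays. One of these vectors, $\zeta$, has coefficient at least $c|\mathbf e_F-\phi|$. Then

$$1-\langle a_i,\phi\rangle\ge c\,|\mathbf e_F-\phi|\,\langle a_i,\zeta\rangle\qquad(i\in F).$$

The positive values of $\langle a_i,\zeta\rangle$ range over a finite set, so

$$\sum_{i\in F}e^{\langle a_i,\phi\rangle}\langle a_i,\zeta\rangle\le Ke^{-c|\phi|}.$$

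Since $t/N$ is in the relative interior of $F$, we have $\langle\tilde t,\zeta\rangle>0$. So some nonempty cell has $\langle a_i,\zeta\rangle>0$, and therefore $\langle\tilde t/N,\zeta\rangle\ge c\epsilon$. Thus $\langle\nabla U(\phi),\zeta\rangle\le Ke^{-c|\phi|}-c\epsilon$, which gives (16) after adjusting the constants.

We conclude with Ekeland's variational argument [7]. With $c$ as in (16), let $\phi'$ minimize $U(\cdot)+c\epsilon|\cdot-\phi|$. Then $|\nabla U(\phi')|\le c\epsilon$, so $|\phi'|\le K\ell$. Hence

$$U(\phi)\ge U(\phi')+c\epsilon|\phi-\phi'|\ge\min U+c\epsilon(|\phi|-K\ell).\qquad\square$$

**Proof (of Theorem 4.2).** Denote the left side of the theorem by $\mathcal I(\alpha)$. In (6), substitute $\beta=(\log N)\mathbf e+\phi-\eta$ with $\phi\in E$ and $\eta\in E^\perp$. In $I_F(n)$, translate by $(\log N)\mathbf e_F$. This gives

$$Z(\tilde t+\alpha\tilde m)=N^{N+\alpha}\int_Ee^{-NU}G\,d\phi,\qquad\Gamma(N)I_F(n)=N^N\int_Ee^{-NU}d\phi .\tag{17}$$

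The function $(\log\Gamma)'(N+s)-\log N$ is bounded for $N\ge1$ and $0\le s\le\alpha_0$, so $\Gamma(N+\alpha)=N^\alpha\Gamma(N)e^{O(\alpha)}$. Consequently

$$\mathcal I(\alpha)=I_F(n)\;\mathbb E\,G(\phi)\;e^{O(\alpha)},$$

where $\phi$ has density proportional to $e^{-NU}$ on $E$.

Let $\hat\phi$ minimize $U$, and put $X=N(U-\min U)$. By convexity, $X(\hat\phi+z/2)\le X(\hat\phi+z)/2$. Hence $\int e^{-X/2}\le2^{k+1}\int e^{-X}$, which gives

$$\mathbb E\,e^{X/2}\le2^r,\qquad\mathbb EX\le2r\log2 .$$

By Lemmas 4.2 and 4.3, there is a constant $K_1$ such that

$$\Big|\log\frac{\alpha^{d-k}G(\phi)}{\Psi_F(\alpha\log N)}\Big|\le K_1\alpha\Big(\ell+\frac{X(\phi)}{n_*}\Big).$$

Jensen's inequality gives $\varepsilon\ge-K\alpha\ell$ in all cases. If $K_1\alpha/n_*\le1/2$, it also gives $\mathbb E\,e^{K_1\alpha X/n_*}\le2^{2rK_1\alpha/n_*}$, and so $\varepsilon\le K\alpha\ell$.

It remains to prove the upper bound when $K_1\alpha/n_*>1/2$. In this case $\alpha>\alpha_1:=1/(2K_1)$ and $n_*<2K_1\alpha_0$, so $\log2N=O(\alpha\ell)$. The function

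$$\mathcal I(\alpha)=\int\prod_ip_\theta(i)^{n(i)+\alpha\mu_i}\,d\theta$$

is decreasing in $\alpha$, and the upper bound is already proved at $\alpha_1$. Using (14),

$$\mathcal I(\alpha)\le\alpha_1^{k-d}I_F(n)\Psi_F(\alpha_1\log N)e^{O(\ell)}\le\alpha^{k-d}I_F(n)\Psi_F(\alpha\log N)e^{O(\log2N)}.\qquad\square$$

**Proof (of Corollary 4.1).** By (13) and (15), it is enough to show that $I_F(n)\asymp\widehat LN^{-k/2}$.

By Lemma 4.3, $\hat\phi$ stays bounded. The Hessian of $U$ does not depend on the table, so its eigenvalues lie between positive constants on the unit ball around $\hat\phi$. Therefore $U(\hat\phi+z)-\min U$ is at most $K|z|^2$ for $|z|\le1$. By convexity it is at least $c\min(|z|,|z|^2)$ for all $z$. Hence

$$\int_Ee^{-NU}d\phi\asymp e^{-N\min U}N^{-(k+1)/2}.$$

Minimizing $U$ first along $\mathbf e_F$ gives

$$e^{-N\min U}=e^{-N}\max_{\phi\in E}\ e^{\langle\tilde t,\phi\rangle}\Big(\sum_{i\in F}e^{\langle a_i,\phi\rangle}\Big)^{-N}=e^{-N}\widehat L .$$

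For the last equality, note that dropping the cells outside $F$ from the denominator of the likelihood can only increase it. Their contribution tends to $0$ along $\phi-s\eta$ with $\eta\in Q_F$ and $s\to\infty$. Now (17) and Stirling's formula complete the proof. $\square$

### 4.3 The result of Letac and Massam as a particular case

**Corollary 4.2.** *For all tables and all $0<\alpha\le\alpha_0$, formula (3) holds with*

$$D=\frac{I_{F_1}(n)\,\Psi_{F_1}(0)\,J_{C_2}(m_2)}{I_{F_2}(n)\,\Psi_{F_2}(0)\,J_{C_1}(m_1)} .$$

*In particular, (1) holds along any sequence of tables and values of $\alpha$ with $\alpha\log2N\to0$.*

*This condition is sharp. If $\alpha\to0$, $n_*\ge\epsilon_0N$, $F_1\ne I$ and $F_2=I$, then (1) holds if and only if $\alpha\log N\to0$.*

**Proof.** By Lemma 4.1, $\Psi_F(\alpha\log N)/\Psi_F(0)$ lies between $N^{-\alpha\gamma_F}$ and $1$. So (3) follows from (13).

Under the last hypotheses, (13) gives

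$$\frac{B_{1,2}}{D\alpha^{k_1-k_2}}=\frac{\Psi_{F_1}(\alpha\log N)}{\Psi_{F_1}(0)}\,e^{O(\alpha)} .$$

There are finitely many faces, and each $\Psi_{F_1}$ is continuous and strictly decreasing by Lemma 4.1. $\square$

The hypotheses on the faces are met, for example, by the saturated and independence models on a $2\times2$ table with exactly one empty cell.

**Remark 4.1.** Suppose the observations are drawn independently from a distribution $p^*$ in the closure of both models. Almost surely, the faces $F_j$ are eventually constant and $n_*\asymp N$. Both $\widehat L_j$ lie between the likelihood at $p^*$ and the saturated maximum, so $\log(\widehat L_1/\widehat L_2)=O_P(1)$. For fixed $\alpha$, (4) becomes

$$\log B_{1,2}=-\Big(\frac{k_1-k_2}2+\alpha(\gamma_1-\gamma_2)\Big)\log N+(\nu_1-\nu_2)\log\log N+O_P(1).$$

If $k_1>k_2$ and $\gamma_1<\gamma_2$, the preference for the smaller face expressed by (1) persists in large samples when

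$$\alpha<\frac{k_1-k_2}{2(\gamma_2-\gamma_1)},$$

and it is reversed when $\alpha$ exceeds this value.

## 5 The logarithmic exponent for some hierarchical models

### 5.1 The exponent $\nu_F$ and decomposability

A model is *decomposable* if $\mathcal D$ is the family of nonempty complete subsets of a graph with no chordless cycle of length at least four.

**Theorem 5.1.** *For a hierarchical model, the following are equivalent.*

1. *The model is decomposable.*
2. *$\nu_F=0$ for every nonempty face $F$ and every $m\in C$.*
3. *$\nu_{\{0\}}=0$ for every $m\in C$.*

For $F=\{0\}$, the elements of $Q_F$ are Bonferroni-type upper bounds for the probability of a union. The test functions in the proof are modelled on Hunter's bound [10].

**Proof.** $1\Rightarrow2$. Take $\alpha=1$, and let $n(i)=T$ on $F$ and $n(i)=0$ elsewhere. The uniform law on $F$ is in the closure of the model, so $\widehat L=|F|^{-N}$. By Corollary 4.1, $\log M(n)$ is a linear combination of $T$ and $\log T$, plus $\nu_F\log\log T+O(1)$.

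For a decomposable model, the normalizing constant is a ratio of products of gamma functions evaluated at marginal counts [12, Theorem 5.2]. These counts are affine in $T$. By Stirling's formula, $\log M(n)$ is a linear combination of $T\log T$, $T$ and $\log T$, plus $O(1)$. Hence $\nu_F=0$.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Write $\eta(i)=\langle f_i,\eta\rangle$ for $\eta\in\mathbb R^J$. The polyhedron $Q=Q_{\{0\}}$ is identified with $\{\eta:\eta(i)\ge1\ \forall i\ne0\}$, and it contains no line.

Suppose $Q$ has two vertices. Then it has a bounded edge, which is the set of minimizers of some linear form $w$. This form is positive on the nonzero vectors of the recession cone $\{\eta:\eta(i)\ge0\ \forall i\}$. So $w$ is interior to the cone spanned by the $f_i$, and a small positive multiple $m$ of $w$ belongs to $C$. For this $m$ we have $\nu_{\{0\}}=1$, a contradiction.

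Thus $Q$ has a single vertex $\eta^0$, and $Q$ is the translate of its recession cone by $\eta^0$. It follows that $\eta^0(i)\le\eta(i)$ for all $\eta\in Q$ and all $i$.

Let $\chi_D(i)$ be the indicator that $S(i)$ meets $D$. For $D,D'\in\mathcal D$, the function

$$\chi_D+\chi_{D'}-\chi_{D\cap D'}+\sum_{v\notin D\cup D'}\chi_{\{v\}}$$

belongs to $Q$. Comparing it with $\eta^0$ gives

$$\eta^0(i)=1\quad\text{if }S(i)=D\cup D'\text{ with }D,D'\in\mathcal D\text{ and }D\cap D'\ne\emptyset .\tag{18}$$

In particular $\eta^0(j)=1$ for all $j\in J$. By Möbius inversion, the $j$th coordinate of $\eta^0$ is $(-1)^{|S(j)|-1}$. Therefore

$$\eta^0(i)=\sum_{D\in\mathcal D,\ D\subset S(i)}(-1)^{|D|-1}.\tag{19}$$

Consider the graph whose edges are the two-element members of $\mathcal D$. Suppose some nonempty complete set is not in $\mathcal D$, and let $A$ be a minimal one. Then $|A|\ge3$, and $A$ is the union of two intersecting members of $\mathcal D$. For a cell with support $A$, (18) gives $\eta^0(i)=1$, whereas (19) gives $1+(-1)^{|A|}$. So every nonempty complete set is in $\mathcal D$.

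Finally, suppose $S(i)$ is the vertex set of a chordless cycle of length at least four. Then (19) gives $\eta^0(i)=0$, which contradicts $\eta^0\in Q$. The model is therefore decomposable. $\square$

### 5.2 The exponent $\nu_F$ for the cycle and the model of all two-way interactions

Suzuki [19] showed that deterministic relations can make Dirichlet scores prefer a larger Bayesian network. In the following example the larger model wins through the logarithmic factor alone. By Theorem 5.1, this cannot happen between two decomposable models.

**Proposition 5.1.** *Take $q\ge4$ binary variables and the uniform fictive table. Let model 1 contain all two-way interactions and no higher ones, and let model 2 be the cycle through the $q$ variables. Suppose that only the cells $0\cdots0$ and $1\cdots1$ are observed, each at least $\epsilon_0N$ times. Then $k_1=k_2=1$ and $\gamma_1=\gamma_2=q/4$, and uniformly for $0<\alpha\le\alpha_0$,*

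$$B_{1,2}\asymp(1+\alpha\log N)^{q(q-3)/2}.$$

**Proof.** In both models, the number of edges $uv$ with $i_u\ne i_v$ vanishes exactly at the two observed cells. These cells therefore form a face of dimension $1$. Every law on them is in the closure of both models, so $\widehat L_1=\widehat L_2$.

The functions of either model that vanish on this face are

$$\eta(i)=\sum_{uv}w_{uv}\mathbf 1\{i_u\ne i_v\}+\sum_vc_vi_v,\qquad\sum_vc_v=0,$$

where $uv$ runs over the edges of the model. The objective in (12) is $\frac12\sum_{uv}w_{uv}$.

The constraints at the cell with support $\{v\}$ and at its complement read $\sum_uw_{uv}\ge1+|c_v|$. Hence the objective is at least $q/4$. The feasible points attaining $q/4$ are exactly those such that

- $c=0$;
- the weights at each vertex sum to $1$;
- every nontrivial cut has weight at least $1$.

For the complete graph, the weights $w_{uv}=1/(q-1)$ satisfy these conditions. The cut inequalities are strict whenever both sides have at least two vertices. The $q$ vertex equations are independent, because the graph is connected and not bipartite. So $\nu_1=\binom q2-q$.

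For the cycle, the weights $w_{uv}=1/2$ satisfy the conditions. Any two edges form a cut, so any two weights sum to at least $1$. Since the total weight is $q/2$, all these sums equal $1$, and the solution is unique. So $\nu_2=0$. The result now follows from (4). $\square$

## 6 Conclusion

The logarithm of the Bayes factor between two hierarchical models is determined, up to a bounded error and for every table and prior, by the fitted tables and the dimensions of the faces $F_\tau$. Theorem 3.2 supplies the exact constants. The single-face formula (1) is valid throughout the range $\alpha\log2N\to0$, and in general no further. For bounded $\alpha$ and nonzero counts of order $N$, the linear program (12) gives the correction outside that range.

The results of Section 3 also cover Poisson loglinear models, whose mean domain is unbounded, a case left aside in [12]. Indeed, multiplying the sum in (6) by an exposure $w>0$ only multiplies $Z(b)$ by $w^{-\langle b,\mathbf e\rangle}$.

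We have not made the dependence of the constant $K$ in Theorem 4.2 on the model explicit, and the error in Theorem 3.1 can be of order $d^2$. Models whose dimension grows quickly with $N$ would need a finer formula.
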